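# LP approach to least-distance efficiency without quasiconvexity: tight bounds for symmetric objective functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data envelopment analysis (DEA) compares a decision-making unit (DMU) with a frontier built from observed data, and reports an efficiency score and a target. Least-distance models choose the frontier point that is easiest to reach. The resulting maximum efficiency measure is the value of a nonconvex problem, and on the strongly efficient frontier it need not be monotonic (Ando et al., 2012).

On the weakly efficient frontier, Briec (1999) computed the $L_1$ and $L_\infty$ distances by linear programming (LP). Sekitani & Zhao (2022, 2023) proved that the output-oriented measure with $s$ outputs is weakly monotonic and is given by $s$ LP problems, provided that the objective function is decreasing, continuous, and quasiconvex. Later studies treat extended facets (Sekitani & Zhao, 2024), assurance regions, and production trade-offs (Hori & Sekitani, 2024, 2026). In these models, some optimal target changes only one variable. On the negative side, maximizing an $L_p$ norm over a polytope, for integer $p$, is NP-hard to approximate within any constant (Brieden, 2002; see also Knauer et al., 2015). Oracle bounds for $L_p$ radii are due to Brieden et al. (2001).

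This study removes quasiconvexity from the output-oriented model on the weakly efficient frontier. We first give a necessary and sufficient condition for the $s$ LP problems to be exact. We then consider all symmetric objective functions, that is, those which treat the outputs alike and consistently in $s$. We use targets that expand all outputs at a common rate and at most $k$ outputs further. Let $\gamma_k$ be the worst-case factor by which such targets overshoot at a given score level. The main result, Theorem 3.3, is as follows.

- Every factor above $\gamma_k$ is attained by $O(s^k)$ LP problems, through a weakly monotonic measure.
- Every factor below $\gamma_k$ requires $\Omega(s^{k+1})$ LP problems for any deterministic method that sees the data only through LP queries.
- Under the strong exponential time hypothesis, no algorithm attains a factor below $\gamma_k$ with a smaller time exponent than solving $s^{k+1}$ such problems.

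We compute $\gamma_k$ for all separable convex adjustment costs. We also prove a dichotomy for symmetric norms. Those equivalent to $L_1$ or $L_\infty$, uniformly in $s$, admit an LP approximation scheme. Under the exponential time hypothesis, the others admit no constant factor in polynomial time. The lower bounds concern a growing number of inputs and outputs.

## 2. Issue of quasiconvexity

Consider $n$ DMUs $(x_j,y_j)\in\mathbb R^m_{++}\times\mathbb R^s_{++}$ and

$$P=\Big\{(x,y)\ge0 \;\Big|\; \sum_j\lambda_jx_j\le x,\ \sum_j\lambda_jy_j\ge y\ \text{ for some }\lambda\ge0\Big\}.$$

For $(x,y)\in P$ with $y>0$, let $N(y)=\operatorname{diag}(y)$ and

$$K=\{\delta\ge0\mid (x,y+N(y)\delta)\in P\},\qquad F=\{\delta\in K\mid \text{no }\delta'\in K\text{ has }\delta'>\delta\}.$$

Vector inequalities are componentwise. The polytope $K$ is *down-closed*: $0\le\delta'\le\delta\in K$ implies $\delta'\in K$. Since $P$ is a cone and $x>0$, we have $\delta\in F$ exactly when the target $(x,y+N(y)\delta)$ is weakly efficient.

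Throughout, $g$ is continuous and nonincreasing on $\mathbb R^s_+$. The maximum efficiency measure is

$$f(x,y)=\max\{g(\delta)\mid\delta\in F\}.\tag{1}$$

Let $e_r$ be the $r$th unit vector and $\delta_r^*=\max\{t\mid te_r\in K\}$. For quasiconvex $g$, Sekitani & Zhao (2022, Theorem 3.2) state that

$$f(x,y)=\max_r g(\delta_r^*e_r).\tag{2}$$

This covers the Russell measure (RM), the geometric distance function (GDF), and the slack-based measure (SBM). They are the power means of the ratios $1/(1+\delta_r)$ of orders $1$, $0$, and $-1$. Table 1 shows that (2) fails for the order $-2$,

$$g^Q(\delta)=\Big(\frac1s\sum_r(1+\delta_r)^2\Big)^{-1/2}.$$

Table 1: A counterexample for $g^Q$

| DMU | $x_1$ | $y_1$ | $y_2$ | $y_3$ | status |
|---|---|---|---|---|---|
| 1 | 1 | 3 | 1 | 1 | Eff. |
| 2 | 1 | 1 | 3 | 1 | Eff. |
| 3 | 1 | 1 | 1 | 9 | Eff. |
| 4 | 1 | 1 | 1 | 1 | Ineff. |

For DMU 4, $F=\{\delta\ge0\mid4\delta_1+4\delta_2+\delta_3=8\}$. Formula (2) gives $\sqrt{3/11}\approx0.522$, and the radial target gives $9/17\approx0.529$. However, $(1,1,0)\in F$ has the value $1/\sqrt3\approx0.577$.

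## 3. Generalized LP approach to the maximum efficiency measure

For a nonzero direction $u\ge0$, consider the LP problem

$$\tau(u)=\max\Big\{t\;\Big|\;\sum_j\lambda_jx_j\le x,\ \sum_j\lambda_jy_j\ge y+tN(y)u,\ \lambda\ge0\Big\}.\tag{3}$$

With $\mathbf 1$ the all-ones vector, $0\in F$ if and only if $\tau(\mathbf 1)=0$. Put $\delta[u]=0$ in that case, and $\delta[u]=\tau(u)u$ otherwise. In both cases $\delta[u]\in F$. We use two elementary facts.

**(P1)** If $0\notin F$, the polyhedron $K-\mathbb R^s_+$ contains $0$ in its interior. It is therefore given by inequalities $w\cdot\delta\le1$, with $w$ in a finite set $W\subset\mathbb R_+^s$. For $p(\delta)=\max_{w\in W}w\cdot\delta$ on $\mathbb R^s_+$, we get $K=\{p\le1\}$, $F=\{p=1\}$, and $\delta[u]=u/p(u)$.

**(P2)** Every down-closed polytope occurs as $K$. Take one DMU $(1,\mathbf 1+v)$ for each vertex $v$, and evaluate $(1,\mathbf 1)$.

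Let $U$ be a nonempty set of directions such that $C=\{tu\mid t\ge0,\ u\in U\}$ is closed. For $\gamma\ge1$, define

$$f_U^\gamma(x,y)=\max_{u\in U}g(\delta[u]/\gamma).\tag{4}$$

The maximum exists because the points $\delta[u]$ form the compact set $\{0\}$ or $F\cap C$. Write $h_B(w)=\sup_{\delta\in B}w\cdot\delta$. Theorem 3.1 determines what a set of directions can guarantee.

**Theorem 3.1.**

(a) *The measures $f$ and $f_U^\gamma$ are units invariant and weakly monotonic, and $f_U^1\le f$.*

(b) *Let $B=\{\delta\ge0\mid g(\delta)\ge\alpha\}$ be nonempty. The implication $f\ge\alpha\Rightarrow f_U^\gamma\ge\alpha$ holds for all data if and only if*

$$h_B(w)\le\gamma\,h_{B\cap C}(w)\quad\text{for all }w>0.\tag{5}$$

*Proof.* (a) The set $K$ does not depend on the units. Increasing $x$ or decreasing $y$ enlarges $K$, so no $\delta[u]$ decreases and (4) does not increase. The measure $f$ is the case in which $\gamma=1$ and $U$ contains all directions.

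(b) Assume (5) and let $\delta^\circ\in F\cap B$. The case $0\in F$ is trivial. Otherwise, take $w\in W$ with $w\cdot\delta^\circ=1$, and put $c=\max_{\delta\in K}\|\delta\|_1$. Then $(w+\varepsilon\mathbf 1)\cdot\delta\le(1+c\varepsilon)p(\delta)$ for $\delta\ge0$ and $\varepsilon>0$. By (5),

$$1\le h_B(w+\varepsilon\mathbf 1)\le\gamma(1+c\varepsilon)\sup_{B\cap C}p.$$

Hence, for every $\gamma'>\gamma$, some $u\in B\cap C$ has $p(u)\ge1/\gamma'$. Then $\delta[u]/\gamma'\le u$, so $g(\delta[u]/\gamma')\ge\alpha$. Let $\gamma'\downarrow\gamma$ and use the compactness of $F\cap C$.

If (5) fails, scaling gives $w>0$ and $\bar\delta\in B$ with $w\cdot\bar\delta=1>\gamma h_{B\cap C}(w)$. Take $K=\{\delta\ge0\mid w\cdot\delta\le1\}$ by (P2). Then $f\ge\alpha$, whereas no $\delta[u]/\gamma$ with $u\in U$ lies in $B$. ∎

For the coordinate directions, the exact replacement for quasiconvexity is explicit.

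**Theorem 3.2.** *Formula (2) holds for all data if and only if*

$$g\Big(\sum_r\mu_rt_re_r\Big)\le\max_r g(t_re_r)\quad\text{whenever } t>0,\ \mu\ge0,\ \sum_r\mu_r=1.\tag{6}$$

*Suppose that $s\ge2$ and $g$ is a strictly decreasing function of $\sum_r\varphi(\delta_r)$, with $\varphi$ increasing and $\varphi(0)=0$. Then (6) holds if and only if $\varphi$ is subadditive.*

*Proof.* If $0\in F$, convexity forces some $\delta_r^*=0$, and (2) holds. Otherwise, every $\delta\in F$ satisfies $1=p(\delta)\le\sum_r\delta_r/\delta_r^*$. Thus $\delta$ dominates a convex combination of the points $\delta^*_re_r\in F$, and (6) gives (2). For necessity, take $K=\{\delta\ge0\mid\sum_r\delta_r/t_r\le1\}$.

Subadditivity gives $\sum_r\varphi(\mu_rt_r)\ge\varphi(\sum_r\mu_rt_r)\ge\varphi(\min_rt_r)$, which is (6). Conversely, (6) at $ae_1+be_2$ with all $t_r=a+b$ gives $\varphi(a)+\varphi(b)\ge\varphi(a+b)$. ∎

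For example, $\varphi(t)=t+|\sin t|$ is subadditive. Its $g$ is not quasiconvex, since $g$ is larger at $(\pi,\pi)$ than at $(\pi/2,3\pi/2)$ and $(3\pi/2,\pi/2)$.

We now allow (6) to fail. A *symmetric objective function* is a family of functions $g$, one for each $s$, such that:

- $g$ is invariant under permutations of the outputs;
- $g(te_1)$ is strictly decreasing in $t$;
- $g(\delta)\ge g(\delta')$ if and only if $g(\delta,0)\ge g(\delta',0)$.

RM, GDF, SBM, $g^Q$, and $1/(1+\|\delta\|_p)$ are examples. By continuity, each score equals $g(Te_1)$ for a unique *level* $T\in[0,D]$, where $D=\min_r\delta_r^*$. The level is zero exactly when $0\in F$. Fix $T>0$ and put

$$B=B^s=\{\delta\in\mathbb R^s_+\mid g(\delta)\ge g(Te_1)\}.$$

This set is compact, down-closed, and permutation invariant. Moreover, $Te_r\in B^s\subseteq[0,T]^s$, and $\delta\in B^s$ if and only if $(\delta,0)\in B^{s+1}$.

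A method is *$\gamma$-accurate at level $T$* if it returns a point of $F\cap\gamma B$ whenever $F\cap B\ne\emptyset$. That is, if the score $g(Te_1)$ can be reached, the returned adjustment reaches it after division by $\gamma$. For a norm, $\gamma$-accuracy at all levels is the usual approximation ratio.

Let $C_k$ consist of the vectors $b\mathbf 1+\sigma$, where $b\ge0$, $\sigma\ge0$, and $\sigma$ has at most $k$ nonzero entries. Let $U_{k,J}$ consist of the nonzero such vectors with $b,\sigma_r\in\{0,1,\dots,J\}$. Then $|U_{k,J}|\le s^k(J+1)^{k+1}$. Define

$$\gamma_k=\sup_{s\ge1}\ \sup_{w\in\mathbb R^s_+\setminus\{0\}}\frac{h_{B^s}(w)}{h_{B^s\cap C_k}(w)},\qquad \infty\ge\gamma_0\ge\gamma_1\ge\dots\ge1.\tag{7}$$

An *LP method* is a deterministic procedure that learns about $K$ only by queries. A query specifies a polyhedron $Q$ and a linear function. The answer is an arbitrary maximizer over $K\cap Q$, or the statement that this set is empty. Queries may be adaptive, and (3) is a special case.

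For unrestricted deterministic algorithms we use two standard hypotheses, in the forms given by the sparsification lemma (Impagliazzo et al., 2001). They concern satisfiability of CNF formulas with $v$ variables and at most $cv$ clauses.

- **ETH** (exponential time hypothesis): for some $\eta,c>0$, this cannot be decided in time $O(2^{\eta v})$.
- **SETH** (strong ETH): for every $\eta>0$ there is $c$ such that this cannot be decided in time $O(2^{(1-\eta)v})$.

Below, "poly" is a polynomial in $n$, $\log(m+s)$, and the largest bit length of a data entry. Constants may depend on $g,T,k,\gamma$. Theorem 3.3 shows that the numbers (7) govern the cost of model (1).

**Theorem 3.3.** *Let $g$ be a symmetric objective function, $T>0$, and $k\ge0$. Accuracy refers to level $T$.*

(a) *If $\gamma>\gamma_k$, there is $J$, independent of $s$ and the data, such that a maximizer $\delta[u]$ in (4) with $U=U_{k,J}$ is $\gamma$-accurate. This takes $O(s^k)$ LP problems and evaluations of $g$. The LP problems take time $(m+s)^{k+1}\,\mathrm{poly}$.*

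(b) *If $1\le\gamma<\gamma_k$, every $\gamma$-accurate LP method needs $\Omega(s^{k+1})$ queries in the worst case.*

(c) *If $1\le\gamma<\gamma_k$ and SETH holds, no $\gamma$-accurate algorithm runs in time $(m+s)^{k+2-\eta}\,\mathrm{poly}$ with $\eta>0$. If $1\le\gamma<\gamma_k$ for all $k$ and ETH holds, none runs in polynomial time.*

Thus, for $\gamma_k<\gamma<\gamma_{k-1}$, the required number of LP problems is $\Theta(s^k)$, and under SETH the optimal time exponent is $k+1$. The theorem does not settle the borderline values $\gamma=\gamma_k$. If $T$ is the level of the evaluated DMU, part (a) generalizes (2) to

$$f_U^1\le f\le f_U^\gamma,\tag{8}$$

where both bounds are weakly monotonic. Parts (b) and (c) are proved in Section 5.

*Proof of (a).* We verify (5). For $k=0$ we have $C=C_0$, so assume $k\ge1$. Fix $w>0$ and put $H=h_{B\cap C}(w)$. Since $Te_r\in B\cap C$, we have $Tw_r\le H$. The numbers $\beta_s=\max\{b\mid b\mathbf 1\in B^s\}$ are nonincreasing in $s$. Let $\beta$ be their limit.

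Suppose that $\beta>0$, so that $\|w\|_1\le H/\beta$. Given $b\mathbf 1+\sigma\in B\cap C_k$, round $b$ and each $\sigma_r$ down to a multiple of $T/J$. The result lies in $B\cap C$, and the inner product with $w$ falls by at most $(T/J)(\|w\|_1+k\max_rw_r)$. Therefore

$$h_B(w)\le\gamma_k\Big(1+\frac{k+T/\beta}{J}\Big)H.\tag{9}$$

Suppose that $\beta=0$. Pad $w$ with zeros to dimension $s'$. If $b\mathbf 1+\sigma\in B^{s'}\cap C_k$, then $b\le\beta_{s'}$, and the first $s$ entries of $\sigma$ form a point of $B^s$. Rounding this point as above gives $w\cdot(b\mathbf 1+\sigma)\le\beta_{s'}\|w\|_1+(1+k/J)H$. Apply (7) in dimension $s'$ and let $s'\to\infty$ to obtain

$$h_B(w)\le\gamma_k(1+k/J)H.\tag{10}$$

In both cases (5) holds for large $J$, and Theorem 3.1 applies.

The ellipsoid method solves an LP problem with a number of separation calls, and further time, polynomial in the dimension and the largest encoding length of a single inequality or the objective (Grötschel et al., 1988, Chapter 6). Problem (3) has $n+1$ variables, and a separation call scans $m+s+n$ inequalities. Each problem therefore takes time $(m+s)\,\mathrm{poly}$. ∎

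For RM, GDF, and SBM, $\beta_s\to0$, and $w=e_1$ in (7) gives $\gamma_0=\infty$. By part (b), the $s$ problems in (2) are optimal in order, even if any constant factor is tolerated.

## 4. Accuracy of the projection point

Theorem 4.1 evaluates (7) when each output has the same convex adjustment cost.

**Theorem 4.1.** *Let $\varphi$ be convex and strictly increasing on $\mathbb R_+$, with $\varphi(0)=0$. For each $s$, let $g$ be a continuous, strictly decreasing function of $\sum_r\varphi(\delta_r)$. Then, for $k\ge1$,*

$$\gamma_k=\frac{\varphi(u_k)}{u_k\,\varphi'(0)},\qquad u_k=\varphi^{-1}\Big(\frac{\varphi(T)}k\Big),\tag{11}$$

*where $\varphi'(0)$ is the right derivative. In particular, $\gamma_k\to1$ if $\varphi'(0)>0$, and all $\gamma_k$ are infinite otherwise.*

*Proof.* Put $c=\varphi(T)$, and let $\Gamma=c/(ku_k\varphi'(0))$ be the value claimed in (11).

Let $w$ have $j$ ones and $s-j$ zeros. Then $h_B(w)\ge j\varphi^{-1}(c/j)$. Jensen's inequality gives $h_{B\cap C_k}(w)\le ku_k+j\varphi^{-1}(c/s)$. Letting $s\to\infty$ and then $j\to\infty$ yields $\gamma_k\ge\Gamma$.

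For the converse, we may assume $\varphi'(0)>0$ and $s>k$. Note that $\Gamma\ge1$. Sort $w$ in nonincreasing order, and take $\delta\in B$ attaining $h_B(w)$. The vector $d=\delta/\Gamma$ has $\|d\|_1\le c/(\varphi'(0)\Gamma)=ku_k$. Hence some $v\in[0,u_k]$ satisfies

$$\sum_{r\le k}\max(d_r,v)=\|d\|_1.$$

Put $d'_r=\max(d_r,v)$ for $r\le k$, and $d'_r=0$ otherwise. Passing from $d$ to $d'$ moves mass to the first $k$ coordinates, so $w\cdot d'\ge w\cdot d$.

Let $I=\{r\le k\mid d_r>v\}$. On $I$ we have $d'_r=d_r\le\delta_r$. Outside $I$ we have $d'_r\le u_k$, so convexity gives $\varphi(d'_r)\le\Gamma\varphi'(0)d'_r$. Since $\sum_{r\notin I}d'_r=\sum_{r\notin I}d_r$,

$$\sum_r\varphi(d'_r)\le\sum_{r\in I}\varphi(\delta_r)+\varphi'(0)\sum_{r\notin I}\delta_r\le c.$$

Thus $d'\in B\cap C_k$, and $h_B(w)\le\Gamma h_{B\cap C_k}(w)$. ∎

Here $\beta=0$, and (11) is nondecreasing in $T$. If $\varphi'(0)>0$, substituting $D$ for $T$ in (10) and (11) therefore gives a valid $\gamma$ in (8) without knowing the score.

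For $g^Q$, we have $\varphi(t)=2t+t^2$ and

$$\gamma_k=\frac12\Big(1+\sqrt{1+\frac{2T+T^2}{k}}\Big).$$

At $T=1$, $\gamma_1=1.5$, $\gamma_2\approx1.291$, and $\gamma_3\approx1.207$. The factor $1.25$ thus costs $\Theta(s^3)$ LP problems. Every fixed factor above one takes polynomial time at this level, but under ETH the exact solution does not.

Theorem 4.2 classifies the least-distance models defined by norms. Let $\mathbf 1_j$ denote a vector with $j$ ones and otherwise zeros.

**Theorem 4.2.** *Let $g=1/(1+\|\delta\|)$, where the norm on finitely supported sequences is invariant under permutations and sign changes, and $\|e_1\|=1$. Put $a_j=\|\mathbf 1_j\|$.*

(a) *If $a_j$ or $j/a_j$ is bounded, then $\gamma_k\to1$. For every fixed $\gamma>1$, polynomially many LP problems and norm evaluations give a target within the factor $\gamma$ of the least distance.*

(b) *Otherwise, all $\gamma_k$ are infinite. No LP method with polynomially many queries in $s$ attains a constant factor. Under ETH, no polynomial-time algorithm does.*

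The two conditions in (a) say that the norm is equivalent to $L_\infty$ or to $L_1$, respectively, with constants independent of $s$.

*Proof.* The constants in (7), (9), and (10) do not depend on $T$, so let $T=1$. The norm and its dual $\|\cdot\|_*$ are monotone on nonnegative vectors, and $h_B(w)=\|w\|_*$. Averaging over permutations gives $\|\mathbf 1_j\|_*=j/a_j$.

(a) Let $\nu$ be whichever of the two norms has $A=\sup_j\nu(\mathbf 1_j)<\infty$. We claim that for every $\varepsilon>0$ there is $k$ such that

$$\nu(u_1,\dots,u_k,u_k,\dots,u_k)\le(1+\varepsilon)\,\nu(u_1,\dots,u_k)\tag{12}$$

for all $u_1\ge\dots\ge u_k\ge0$ and any number of repetitions.

Otherwise, take a violating vector $u^k$ with $u_1^k=1$ for each $k$. Along a subsequence, $u_i^k\to u_i$ for every $i$. Put $u_\infty=\lim_iu_i$ and $a=\lim_j\nu(u_1,\dots,u_j)\in[1,A]$. By monotonicity, $\liminf_k\nu(u_1^k,\dots,u_k^k)\ge a$. For fixed $j$, the $i$th entry on the left of (12) is at most $u_i+(u_j-u_\infty)+o(1)$, uniformly in $i$. The left side thus has upper limit at most $a+A(u_j-u_\infty)$. Letting $j\to\infty$ gives a contradiction.

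If $\nu=\|\cdot\|$, apply (12) to the $k$ largest entries of $\delta\in B$. It shows that $\delta$ is dominated by a point of $(1+\varepsilon)(B\cap C_k)$. If $\nu=\|\cdot\|_*$, sort $w$ and obtain

$$h_B(w)\le(1+\varepsilon)\|(w_1,\dots,w_k)\|_*\le(1+\varepsilon)h_{B\cap C_k}(w).$$

Dimensions $s\le k$ are trivial. In both cases $\gamma_k\le1+\varepsilon$.

(b) A point $b\mathbf 1+\sigma\in B^s\cap C_k$ has entries at most $1$ and $b\le1/a_s$. Taking $w=\mathbf 1_j$ gives $\gamma_k\ge(j/a_j)/(k+j/a_s)$. Let $s\to\infty$, and then take the supremum over $j$.

The computational statements follow from Theorem 3.3. ∎

## 5. Optimality of the LP approach

We turn one example on which $C_k$ fails into a lower bound for all methods. This pattern is due, for other problems, to Raghavendra (2008) and Vondrák (2013).

Assume $1\le\gamma<\gamma_k$. By (7) and continuity, there are a dimension $L$, a rational $w\in\mathbb R^L_{++}$ with $\|w\|_1=1$, a point $\bar\delta\in B^L$, and rationals $\theta,\varepsilon>0$ such that

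$$\gamma\,h_{B^L\cap C_k}(w)\le\theta-\varepsilon,\qquad\theta+\varepsilon<w\cdot\bar\delta.\tag{13}$$

We have $L\ge k+2$, since otherwise $C_k=\mathbb R^L_+$. Let $\operatorname{up}(t)$ be the least multiple of $\varepsilon$ strictly above $t$, applied to vectors entrywise, and put $R=\operatorname{up}(\gamma T)$. These quantities stay fixed as $s$ grows. Both lower bounds rest on the following lemma.

**Lemma 5.1.** *Let $\delta\in\gamma B^s$ with $s\ge L$, and let $b$ be its $L$th largest entry. Let $I\subseteq\{1,\dots,L\}$ with $|I|\le k$, and let $r_l$ $(l\in I)$ be distinct indices. Then*

$$\sum_{l\in I}w_l\delta_{r_l}+b\sum_{l\notin I}w_l\le\theta-\varepsilon.$$

*Proof.* Put $u_l=\max(\delta_{r_l},b)$ on $I$, and $u_l=b$ elsewhere. Then $u\in C_k$. The entries of $u$ above $b$ come from distinct positions among the $L$ largest entries of $\delta$. Hence $u$ is dominated by a permutation of these $L$ entries, and $u\in\gamma B^L$. Apply (13). ∎

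*Proof of Theorem 3.3(b).* Let $K_0$ be the smallest down-closed polytope containing the finitely many points $\operatorname{up}(\delta)$, $\delta\in\gamma B^s$. For distinct indices $r=(r_1,\dots,r_L)$, put

$$K_r=\Big\{\delta\in K_0\;\Big|\;\sum_lw_l\delta_{r_l}\le w\cdot\bar\delta\Big\}.$$

These polytopes arise from data by (P2). Placing $\bar\delta$ at the positions $r$, with zeros elsewhere, gives a point of $B$ on the frontier of $K_r$.

Let $M=\lceil LR/\varepsilon\rceil\le s$, and fix $\delta\in K_0$. Then $\delta\le\delta'+\varepsilon\mathbf 1$ for a convex combination $\delta'=\sum_i\mu_i\delta^i$ of points of $\gamma B$. Let $S$ index the $M$ largest entries of $\delta'$, and let $b_i$ be the $L$th largest entry of $\delta^i$. Each entry of $\delta'$ outside $S$ is at most the average over $S$, which is at most

$$\sum_i\mu_i(b_i+LR/M)\le\sum_i\mu_ib_i+\varepsilon.$$

If at most $k$ of the $r_l$ lie in $S$, Lemma 5.1 applied to each $\delta^i$ gives $\sum_lw_l\delta_{r_l}\le\theta+\varepsilon$, so $\delta\in K_r$. Thus, for uniformly random $r$,

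$$\Pr(\delta\notin K_r)\le2^L(M/s)^{k+1}.$$

Suppose that a method needs at most $t$ queries, where $t+1<2^{-L}(s/M)^{k+1}$. Run it on $K_0$ for at most $t$ queries, and mark the points it receives. If it outputs some $\hat\delta\in\gamma B$, also mark $\operatorname{up}(\hat\delta)$. By the union bound, some $K_r$ contains all marked points.

Since $K_r\subseteq K_0$, all answers are valid for $K_r$, and the same run occurs there. An output $\hat\delta\in\gamma B$ is strictly dominated by $\operatorname{up}(\hat\delta)\in K_r$. Hence the method fails on $K_r$. ∎

For part (c), we hide the positions $r_l$ in a Reed–Solomon encoding of a satisfying assignment. Clauses are checked by the polynomial protocol of Aaronson & Wigderson (2009). Its use in such reductions is due to Abboud et al. (2017), and multi-party versions were developed by Karthik et al. (2019).

*Proof of Theorem 3.3(c).* Take a CNF formula with $O(\nu)$ clauses, whose variables form blocks $0,1,\dots,k+1$ of size $\nu$ each. Let $\nu$ be large. Repeating clauses if necessary, arrange them in a $\rho\times\rho$ array with $\rho=O(\sqrt\nu)$.

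*Encoding.* Choose a prime $q=\Theta(\nu/\sqrt{\log\nu})$, and put $d=\lceil\nu/\log_2q\rceil$. Then $d$, $\rho$, and $L$ are $o(q)$. Let $V$ be the set of polynomials of degree below $d$ over $\mathbb F_q$. Since $2^\nu\le|V|\le q2^\nu$, we can let each $a\in V$ represent an assignment to a block, so that every assignment is represented.

For $z=(z_1,\dots,z_{k+1})$ in $V^{k+1}$ or $\mathbb F_q^{k+1}$, put

$$c_l(z)=\sum_{i=1}^{k+1}l^{\,i-1}z_i,\qquad l=1,\dots,L.$$

By the Vandermonde determinant, any $k+1$ of these values can be prescribed, and they determine $z$. Also $c_l(z)(t)=c_l(z(t))$ for $t\in\mathbb F_q$.

For block $i$ and $a\in V$, let $E_i(a,t)$ be a vector of $\rho$ polynomials in $t$ of degree below $\rho$, defined by interpolation. At $t\in\{1,\dots,\rho\}$, its component $\alpha$ is $0$ if assigning $a$ to block $i$ satisfies clause $(\alpha,t)$, and $1$ otherwise. Write $\langle\mu_0,\dots,\mu_{k+1}\rangle=\sum_\alpha\prod_i\mu_{i\alpha}$, and put

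$$Q_{a,z}(t)=\langle E_0(a,t),E_1(z_1,t),\dots,E_{k+1}(z_{k+1},t)\rangle.$$

At $t\in\{1,\dots,\rho\}$, this counts the unsatisfied clauses of column $t$. Let $\mathcal Z$ be the set of polynomials of degree at most $(k+2)\rho$ that vanish at $1,\dots,\rho$. Since $\rho<q$, the assignment $(a,z)$ satisfies the formula if and only if $Q_{a,z}\in\mathcal Z$.

*The DMUs.* A *record* is a pair $(v,\mu)$ with $v\in\mathbb F_q^{k+1}$ and $\mu=(\mu_1,\dots,\mu_{k+1})\in(\mathbb F_q^\rho)^{k+1}$. There is one DMU for each triple $(t,\psi,\mathcal R)$ such that:

- $t\in\mathbb F_q$;
- $\psi$ maps $\{1,\dots,L\}\times\mathbb F_q$ to $\{0,\varepsilon,2\varepsilon,\dots,R\}$;
- $\mathcal R$ is a set of at most $2^L$ records;
- every $v\in\mathbb F_q^{k+1}$ that occurs in no record of $\mathcal R$ satisfies

$$\sum_lw_l\,\psi(l,c_l(v))\le\theta.\tag{14}$$

*The outputs.* They are indexed by $(l,a)\in\{1,\dots,L\}\times V$. The DMU $(t,\psi,\mathcal R)$ produces $1+\psi(l,a(t))$. The evaluated point has $y=\mathbf 1$.

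*The inputs.* One input equals $1$ for all DMUs and for the evaluated point. There is one further input for each of the following tests.

- Test $(i,a)$, for $1\le i\le k+1$ and $a\in V$, flags a DMU if one of its records has $v_i=a(t)$ and $\mu_i\ne E_i(a,t)$.
- Test $(a,Z)$, for $a\in V$ and $Z\in\mathcal Z$, flags a DMU if one of its records has $\langle E_0(a,t),\mu_1,\dots,\mu_{k+1}\rangle=Z(t)$.

Put $H=\lceil2(k+2)R/\varepsilon\rceil$. The input of a test is $1+H$ for flagged DMUs, $1$ for other DMUs, and $2$ for the evaluated point.

All data are positive and belong to a fixed finite set of rationals. The evaluated point lies in $P$, since a DMU with $\psi=0$ and $\mathcal R=\emptyset$ dominates it. Both $n$ and $|\mathcal Z|$ are at most $2^{O(q+\rho\log q)}=2^{o(\nu)}$. Hence $m+s$ and the construction time are at most $2^{\nu+o(\nu)}$.

*Claim 1. If the formula is satisfiable, then $F\cap B\ne\emptyset$.*

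Let $(a,z)$ satisfy it, and consider the $k+2$ tests $(i,z_i)$ and $(a,Q_{a,z})$. A DMU having a record with $v=z(t)$ is flagged by one of them. Indeed, either some $\mu_i\ne E_i(z_i,t)$, or the last test applies. Thus every DMU flagged by none of them satisfies (14) at $v=z(t)$.

Let $\delta\in K$, with intensity vector $\lambda$. The inputs force $\sum_j\lambda_j\le1$, and they force the DMUs flagged by any one test to have total weight at most $2/H$. The outputs then give $\delta_{(l,a')}\le\sum_j\lambda_j\psi_j(l,a'(t_j))$ for all $(l,a')$. Therefore

$$\sum_lw_l\,\delta_{(l,c_l(z))}\le\theta+\frac{2(k+2)R}{H}\le\theta+\varepsilon<w\cdot\bar\delta.$$

Let $u$ have the entries $\bar\delta_l$ at $(l,c_l(z))$ and zeros elsewhere. Then $u\in B\setminus K$, so $\delta[u]\le u$ and $\delta[u]\in F\cap B$. This proves Claim 1.

For $\delta\in\mathbb R_+^s$, let $S$ index its $L$ largest entries, with ties broken in a fixed way. Let $\mathcal X(\delta)$ be the set of $z\in V^{k+1}$ such that $(l,c_l(z))\in S$ for at least $k+1$ values of $l$. It has at most $2^L$ elements, which are found by interpolation.

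*Claim 2. If $\delta\in F\cap\gamma B$, then some $(a,z)\in V\times\mathcal X(\delta)$ satisfies the formula.*

Suppose not, and let $b$ be the $L$th largest entry of $\delta$. For each $t\in\mathbb F_q$, define

$$\psi^0_t(l,\xi)=\max\big(\{b\}\cup\{\delta_{(l,a)}\mid(l,a)\in S,\ a(t)=\xi\}\big),\qquad\psi_t=\operatorname{up}(\psi_t^0).$$

Let $\mathcal R_t$ consist of the records $\big(z(t),(E_i(z_i,t))_i\big)$ with $z\in\mathcal X(\delta)$.

We check that $(t,\psi_t,\mathcal R_t)$ is a DMU. Let $v$ occur in no record, and put $I=\{l\mid\psi_t^0(l,c_l(v))>b\}$. For $l\in I$, choose $(l,a_l)\in S$ attaining the maximum, so that $a_l(t)=c_l(v)$. If $|I|>k$, prescribe $c_l(z)=a_l$ for $k+1$ members of $I$. Then $z\in\mathcal X(\delta)$ and $z(t)=v$, contrary to the choice of $v$. Hence $|I|\le k$, and Lemma 5.1 gives $\sum_lw_l\psi_t^0(l,c_l(v))\le\theta-\varepsilon$. Rounding adds at most $\varepsilon$, so (14) holds.

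Give each of these $q$ DMUs the weight $1/q$. We count how often they are flagged.

- Test $(i,a)$ flags the DMU at $t$ only if $z_i(t)=a(t)$ for some $z\in\mathcal X(\delta)$ with $z_i\ne a$. This happens for at most $2^Ld$ values of $t$.
- Test $(a,Z)$ flags it only if $Q_{a,z}(t)=Z(t)$ for some $z\in\mathcal X(\delta)$. By assumption $Q_{a,z}\notin\mathcal Z$, so this happens for at most $2^L(k+2)\rho$ values of $t$.

Both numbers are at most $q/H$ for large $\nu$, so all input constraints hold. Moreover, $\psi_t(l,a(t))>\delta_{(l,a)}$ for every $t$ and every output $(l,a)$. Thus a point of $K$ strictly dominates $\delta$, contradicting $\delta\in F$. This proves Claim 2.

*Conclusion.* Run a $\gamma$-accurate algorithm on these data, up to its time bound. If it returns $\delta$, test all assignments in $V\times\mathcal X(\delta)$, which takes time $2^{\nu+o(\nu)}$. By the two claims, this finds a satisfying assignment whenever one exists.

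A running time $(m+s)^{k+2-\eta}\,\mathrm{poly}$, where we may assume $\eta\le1$, would decide formulas with $(k+2)\nu$ variables in time $2^{(k+2-\eta)\nu+o(\nu)}$. This holds for every fixed clause density and contradicts SETH. If $\gamma<\gamma_k$ for all $k$, a polynomial running time would give $2^{c_0\nu+o(\nu)}$ with $c_0$ independent of $k$. For large $k$, this contradicts ETH. ∎

The two claims also show that the formula is satisfiable exactly when $f\ge g(Te_1)$. The time bounds of Theorem 3.3(c), with $\gamma=1$, therefore apply to comparing the score with this threshold, even when no target is requested.
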